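# The price of scoring candidates separately under potentially heavy-tailed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust validation gives each of $k$ candidates a score computed from its own $n$ validation losses, and keeps the lowest score. The guarantee of Holland (2020) for this step scales with the standard deviation of the losses. We ask how far it can be improved, by any score at all, when the candidates' losses are within $L^2$ distance $\tau$ of the best one. Up to logarithmic factors, the optimal regret at confidence $1-\delta$ is

$$\frac{\tau}{\sqrt n}\,\min\Big\{\Big(\frac{k}{\delta}\Big)^{1/3},\ \frac1\delta\Big\}.$$

The empirical mean pays $(k/\delta)^{1/2}$ in place of this minimum. The optimal rate is attained by a new randomized score. At fixed confidence, under a Bernstein condition and two moments, minimizing this score gives the fast rate $\mathrm{polylog}(k)/n$, with no pairwise comparisons and no second stage. The matching lower bound follows from a multi-scale isoperimetric inequality for Gaussian measure.

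## 1 Introduction

Choosing among trained models is usually done by giving each one a number. Let $w_1,\dots,w_k$ be candidates, let $Z\sim P$ be a data point, and let $R_P(w)=\mathbb E\,\ell(w;Z)$ be the risk under a real-valued loss $\ell$. Given an independent validation sample $Z_1,\dots,Z_n$, candidate $j$ incurs the losses

$$x^{(j)}=\big(\ell(w_j;Z_1),\dots,\ell(w_j;Z_n)\big)\in\mathbb R^n,$$

and the learner returns

$$\hat\jmath=\arg\min_{j\in[k]}V\big(x^{(j)}\big).\tag{1}$$

This is the last step of Holland's divide-and-conquer procedure [1, Algorithm 5], where $V$ is a robust mean estimator. Three properties are desirable for such a step.

1. **Separability:** each candidate is scored without access to the losses of the others.
2. **Locality:** the error depends on how much the candidates differ, and not on noise common to all of them.
3. **Robustness:** the error grows slowly with $k$ and $1/\delta$ when only two moments exist.

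Any rule of the form (1) is separable. The empirical mean is also local, and robust mean estimators are also robust. We determine how much robustness is compatible with the other two properties.

**Problem setting.** A *score* is a measurable real function $V(x;U)$ of a vector $x\in\mathbb R^n$ and a random seed $U$. The seed is independent of the data and common to all candidates. The score may be tuned to $n$, $k$, $\delta$ and the class of distributions. It need not be continuous, symmetric or monotone, nor need it estimate the risk. Ties in (1) go to the smallest index.

Let $j^*$ be a candidate of least risk, and put

$$\gamma_j=R_P(w_j)-R_P(w_{j^*}),\qquad \tau_j^2=\mathbb E\big(\ell(w_j;Z)-\ell(w_{j^*};Z)\big)^2 .$$

We call $\gamma_{\hat\jmath}$ the *regret*. Candidates trained on independent data are covered by conditioning.

## 2 Context and contributions

**The empirical mean: local, but not robust.** A difference of empirical means is the empirical mean of the differences, so common noise cancels. If all $\tau_j\le\tau$, Chebyshev's inequality gives regret $\tau\sqrt{k/(\delta n)}$. Rare large values, as in the examples of Catoni [2], show that this is tight (Section 3.5).

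**Robust risk estimates: robust, but not local.** Holland [1, Lemmas 8–9] uses sub-Gaussian mean estimators [2, 3] to obtain regret of order $\sigma\sqrt{\log(k/\delta)/n}$, where $\sigma^2$ bounds the loss variances. This bound does not improve when the candidates are nearly identical, as independent runs of one algorithm often are.

The same issue arises when a robust estimate is minimized over a whole class [4]. Lecué, Lerasle and Mathieu [5] note that the non-linearity of the median prevents the usual localization argument for fast rates. The closest earlier result is due to Mathieu and Minsker [6, Theorems 1.1–1.2]. Under a Bernstein condition, their minimizer has a remainder of order $n^{-2/3}$ with two moments and $n^{-3/4}$ with four. To reach $1/n$ they add a second stage, built around a preliminary solution. Minsker [7] obtains the parametric rate asymptotically in fixed smooth models.

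**Pairwise comparisons: local and robust, but not separable.** Min-max estimators and tournaments [8, 9, 10] apply a robust estimator to loss differences. For finitely many candidates they achieve $\tau\sqrt{\log(k/\delta)/n}$. The recent preprint [11] proves a minimax separation between paired and unpaired evaluation under heavy tails. Our data are always paired, and only the form (1) of the rule is restricted.

**Contributions.** Write

$$H=H(k,\delta)=\min\big\{(k/\delta)^{1/3},\ 1/\delta\big\}.$$

- We construct a score with regret $\tau H/\sqrt n$, up to logarithmic factors, whatever the loss variances (Theorem 2). This improves polynomially on the empirical mean in $1/\delta$, even for $k=2$. At fixed confidence it reduces $\sqrt k$ to a power of $\log k$.
- Under a Bernstein condition the same construction gives $\mathrm{polylog}(k)/n$ at fixed confidence. For finite classes, a single minimization thus avoids the $n^{-2/3}$ remainder of [6].
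- We prove that no score improves on $H$ by more than logarithmic factors, for every $k$ and all small $\delta$ (Theorem 5). In particular, both the exponent $1/3$ and the transition at $k=\delta^{-2}$ are intrinsic.

Several ingredients are borrowed. The score uses random trigonometric features in the spirit of [12], and reads phases at geometrically spaced scales as in phase estimation [13]. It rounds on randomly shifted grids, as in random metric partitions [14] and replicable learning [15]. The lower bound uses the Gaussian rotation of Maurey and Pisier [16], and is inspired by Talagrand's isoperimetric inequality [17] and its directed version [18]. The proofs below do not rely on the results of these papers.

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $u_+=\max\{u,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. The letters $c,C$ denote positive absolute constants. A standard complex Gaussian has independent $N(0,1/2)$ real and imaginary parts. Probabilities are over both the sample and the seed. Lemmas are proved in the appendix.

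**Technical conditions.** We consider two classes of problems.

- **A1$(\tau)$. Close candidates:** $\tau_j\le\tau$ for all $j$.
- **A2$(b)$. Bernstein condition:** $\tau_j^2\le b\gamma_j$ for all $j$.

Since $\gamma_j\le\tau_j$, the regret never exceeds $\tau$ under A1, or $b$ under A2. For either class, the *minimax regret* $\mathrm{Reg}$ is the infimum of all $r$ for which some score satisfies $\mathbb P\{\gamma_{\hat\jmath}>r\}\le\delta$ throughout the class.

### 3.2 The optimal regret of a score

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that the following holds for all $n,k\ge2$ and $0<\delta\le\delta_0$. Put*

$$\rho_-=\min\Big\{1,\frac{H}{\sqrt n\,\log^2(1/\delta)}\Big\},\qquad \rho_+=\min\Big\{1,\frac{H\log^4(k/\delta)}{\sqrt n}\Big\}.$$

*Then*

$$c\,\tau\rho_-\le \mathrm{Reg}\big(\mathrm{A1}(\tau)\big)\le C\tau\rho_+,\qquad c\,b\rho_-^2\le \mathrm{Reg}\big(\mathrm{A2}(b)\big)\le C\,b\rho_+^2 .$$

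*The upper bounds hold for every $\delta\le1/2$.*

The proof is organized around failure probabilities. Suppose the inferior candidates are $S$ standard errors worse than the best one. The empirical mean can fail with probability about $\min\{1,k/S^2\}$. Up to logarithms, Section 3.3 gains a further factor $1/S$, and Section 3.4 shows that nothing more can be gained.

### 3.3 A score that improves on the empirical mean

> **Algorithm 1 (phase score).**
>
> **Parameters:** reals $r,S>0$ and integers $L,J\ge1$, with $1024L\le S^2\le n$. Set
> $$N=\Big\lfloor\frac{S^2}{1024L}\Big\rfloor,\qquad \eta=\frac{2L}{\sqrt N},\qquad \kappa=24\sqrt L,\qquad M_t=\frac{2^{J-t}r}{16\eta}\quad(t\in[J]).$$
> Fix $N$ disjoint blocks in $[n]$, each of size $\lfloor n/N\rfloor$.
>
> **Seed:** independent standard complex Gaussians $\zeta_{t,l,m}$ and uniform variables $U_t\in[0,1)$, for $t\in[J]$, $l\in[13L]$, $m\in[N]$.
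>
> **Input:** $x\in\mathbb R^n$, with block means $\bar x_1,\dots,\bar x_N$. Let $F_1(x)$ be the mean of all $n$ entries.
>
> For $t=1,\dots,J$, compute for every $l\in[13L]$
> $$G_{t,l}(x)=\frac1{\sqrt N}\sum_{m=1}^N\zeta_{t,l,m}\,e^{\mathrm i\bar x_m/M_t},$$
> $$\Phi_{t,l}(x)=\frac{\kappa F_t(x)}{M_t}+8\operatorname{Re}G_{t,l}(x),\qquad A_{t,l}(x)=\lfloor\Phi_{t,l}(x)+U_t\rfloor .$$
> Let $l_t$ be the first index maximizing $A_{t,l}(x)$, and set $F_{t+1}(x)=M_t\operatorname{Im}G_{t,l_t}(x)$.
>
> **Return:** the list $\big(A_{1,1},\dots,A_{1,13L},\ \dots,\ A_{J,1},\dots,A_{J,13L},\ F_{J+1}\big)$, to be compared lexicographically.

This is a score in the sense of Section 1. The map $(p,u)\mapsto p+\pi^{-1}\arctan u$ embeds the lexicographic order on $\mathbb Z\times\mathbb R$ into $\mathbb R$, and it can be iterated. Scoring one candidate takes $O(nJ)$ operations.

Call candidate $j$ *separated* if $\gamma_j\ge\max\{r,\ S\tau_j/\sqrt n\}$.

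**Theorem 2.** *With $C_0=5\cdot10^5$, selection by Algorithm 1 satisfies*

$$\mathbb P\{\hat\jmath\text{ is separated}\}\le 14kJLe^{-L}+\frac{C_0L^3}{S}\,(J-1+\Sigma),\qquad \Sigma=\frac1{2^Jnr}\sum_{j\text{ separated}}\frac{\tau_j^2}{\gamma_j}.$$

**Proof sketch.** Raising every block mean by $\gamma$ rotates $G_{t,l}$ through the angle $\gamma/M_t$. An outlier of any size moves it by only about $N^{-1/2}\approx1/S$. The phase therefore responds robustly to a risk gap, but it orders candidates only locally: $\operatorname{Im}G_{t,l}$ increases under a small rotation only where $\operatorname{Re}G_{t,l}>0$.

The integers $A_{t,l}$ divide $\mathbb R^n$ into cells. Each cell identifies a feature with positive real part, and the cells are ordered using the previous statistic $F_t$. An error in $F_t$ matters only if the best candidate lies near the edge of its cell. This has probability about $1/S$, and it is a single event however many competitors there are.

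The first of these observations is made precise as follows. Put $\eta_t=\eta$ for $t<J$ and $\eta_J=0$.

**Lemma 3.** *Let $x=x^{(j^*)}$. With probability at least $1-14kJLe^{-L}$, the following hold for all $t\in[J]$.*

*(a) $\max_l|G_{t,l}(x)|\le\sqrt L$ and $\max_l\operatorname{Re}G_{t,l}(x)\ge1$.*

*(b) For every separated $j$ and every $l$, with $\epsilon=\gamma_j/M_t$,*

$$\big|G_{t,l}(x^{(j)})-e^{\mathrm i\epsilon}G_{t,l}(x)\big|\le\epsilon/8+\eta_t .$$

*Proof of Theorem 2.* We may assume that some candidate is separated. Let $x=x^{(j^*)}$, and define

$$\lambda_1=\frac1{M_1}\max_{j\text{ separated}}\Big(\frac{\gamma_j}2-F_1(x^{(j)})+F_1(x)\Big)_+,\qquad \lambda_t=2\eta\quad(2\le t\le J),$$

and $\theta_t=\kappa\lambda_t+8\eta_t$.

The variable $u=\gamma_j-F_1(x^{(j)})+F_1(x)$ has $\mathbb Eu^2\le\tau_j^2/n$, and $(u-\gamma_j/2)_+\le u^2/(2\gamma_j)$. Summing over separated $j$ gives $\mathbb E\lambda_1\le16\eta\Sigma$. Hence

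$$\sum_{t=1}^J\mathbb E\theta_t\le16\kappa\eta\Sigma+(J-1)(2\kappa+8)\eta\le16\kappa\eta\,(J-1+\Sigma).$$

Consider the event

$$\Phi_{t,l}(x)+U_t\ge A_{t,l}(x)+\theta_t\qquad\text{for all }t,l.\tag2$$

The variable $U_t$ is independent of $(\Phi_{t,l}(x),\theta_t)$. Given this pair, the fractional part of $\Phi_{t,l}(x)+U_t$ is therefore uniform. So (2) fails with probability at most $13L\sum_t\mathbb E\theta_t$. Since $N\ge S^2/(2048L)$, we have $\eta\le91L^{3/2}/S$, and this probability is at most $C_0L^3(J-1+\Sigma)/S$.

Assume now that (2) and the conclusions of Lemma 3 hold. Fix a separated $j$, and write $y=x^{(j)}$ and $\gamma=\gamma_j$. It suffices to show that $y$ has a strictly larger score than $x$.

We argue by induction on $t$. Suppose that the integers of $x$ and $y$ agree at all levels before $t$, and that

$$F_t(y)-F_t(x)\ge\gamma/2-M_t\lambda_t.\tag3$$

For $t=1$ this holds by the definition of $\lambda_1$. Put $\epsilon=\gamma/M_t$. Lemma 3 gives

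$$|G_{t,l}(y)-G_{t,l}(x)|\le\epsilon\sqrt L+\epsilon/8+\eta_t.$$

Together with (3), this yields

$$\Phi_{t,l}(y)-\Phi_{t,l}(x)\ge\big(12\sqrt L-8\sqrt L-1\big)\epsilon-\theta_t\ge3\sqrt L\,\epsilon-\theta_t .$$

By (2), it follows that

$$\Phi_{t,l}(y)+U_t\ge A_{t,l}(x)+3\sqrt L\,\epsilon.\tag4$$

In particular $A_{t,l}(y)\ge A_{t,l}(x)$ for every $l$. If any of these inequalities is strict, then $y$ has the larger score and we are done.

Otherwise all the integers at level $t$ agree. Then (4) forces $\epsilon<1/(3\sqrt L)$, and $x$ and $y$ use the same index $l_t$. Let $z=G_{t,l_t}(x)$. Because $l_t$ maximizes $A_{t,l}(x)$,

$$\operatorname{Re}z>\max_l\operatorname{Re}G_{t,l}(x)-\tfrac18\ge\tfrac78 .$$

Using $|e^{\mathrm i\epsilon}-1-\mathrm i\epsilon|\le\epsilon^2/2$ and Lemma 3,

$$\operatorname{Im}G_{t,l_t}(y)-\operatorname{Im}z\ \ge\ \frac{7\epsilon}8-\frac{\epsilon^2\sqrt L}2-\frac\epsilon8-\eta_t\ \ge\ \frac\epsilon2-\eta_t .$$

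Thus $F_{t+1}(y)-F_{t+1}(x)\ge\gamma/2-M_t\eta_t$. For $t<J$ this is (3) at level $t+1$, since $M_t=2M_{t+1}$. For $t=J$ it gives $F_{J+1}(y)>F_{J+1}(x)$, which decides the comparison. $\square$

*Proof of the upper bounds in Theorem 1.* Let $L=\lceil2\log(64k/\delta)\rceil$. Of the two settings

$$(J,S)=\big(1,\ 2C_0L(k/\delta)^{1/3}\big),\qquad (J,S)=\big(\lceil\log_2k\rceil,\ 2C_0L^4/\delta\big),$$

use the one with smaller $S$. Then $S^2\ge1024L$ and $S\le CH\log^4(k/\delta)$. If $S^2>n$, the trivial regret bounds $\tau$ and $b$ suffice.

Otherwise take $r=S\tau/\sqrt n$ under A1, and $r=bS^2/n$ under A2. In both cases $\gamma_j\ge r$ implies $\tau_j^2/\gamma_j\le nr/S^2$. Every such $j$ is therefore separated, and $\Sigma\le k/(2^JS^2)$.

Since $J\le L$ and $L^2e^{-L/2}\le2.2$, the first term of Theorem 2 is at most $31ke^{-L/2}\le\delta/2$. The second term is at most $C_0L^3k/S^3\le\delta/2$ in the first setting, and at most $C_0L^4/S=\delta/2$ in the second. $\square$

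**Remark 4 (adaptation).** The score need not know $\tau$ or $b$ accurately. Given any crude bound $\bar\tau\ge\max_j\tau_j$, take

$$r=\bar\tau/n,\qquad J=\lceil\log_2(kn)\rceil,\qquad L=\lceil2\log(64kn/\delta)\rceil,\qquad S=2C_0L^4/\delta.$$

Then $\Sigma\le1$. The same calculation shows that, with probability at least $1-\delta$,

$$\gamma_{\hat\jmath}\le\max\Big\{\frac{\bar\tau}{n},\ \frac{C\,\tau_{\hat\jmath}\log^4(kn/\delta)}{\delta\sqrt n}\Big\}.$$

(If $S^2>n$, this holds for any score.) Under the second-moment assumption of [1], one can take $\bar\tau$ to be twice a bound on the $L^2$ norm of the losses. Their size then enters only at order $1/n$. $\blacksquare$

### 3.4 A matching lower bound

**Theorem 5.** *Let $k\ge2$, and let $S=2^h$ for an integer $h\ge1$, with $S^2\le2n$. For every $\gamma>0$ there is a finite family of problems with the following properties.*

*(a) In each problem $j^*=k$, and every $j<k$ has $\gamma_j=\gamma$ and $\tau_j\le\tau:=\sqrt{8n}\,\gamma/S$. All losses have standard deviation at most $91S^2\tau$.*

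*(b) For every score, the average over the family of $\mathbb P\{\hat\jmath\ne k\}$ is at least*

$$c\,\min\Big\{\frac{k}{S^3\log S},\ \frac1{S\log^2S}\Big\}.$$

**Proof sketch.** About $S^2$ validation points carry Gaussian noise that is common to all candidates. An inferior candidate adds a small drift at each of these points, and occasionally perturbs the noise at one of them. The set on which the score exceeds its median must have a substantial boundary. We show that the drift is too weak to stop single perturbations from crossing this boundary the wrong way. Large, rare perturbations defeat a boundary that depends evenly on many coordinates. Small, frequent ones defeat a boundary that depends on few.

To state the inequality that covers all cases, set

$$T=32S,\qquad a=\frac1{128S^2},\qquad \Lambda=3h+5,\qquad \mathcal S=\{1,2,4,\dots,S\},\qquad \alpha_s=\frac\pi{2s}.$$

In this subsection and in Appendix A.3, sums over $t$ run from $0$ to $T-1$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\xi^{i,s}$ be $\xi$ with its $i$th entry replaced by $\xi_i\cos\alpha_s+\xi_i'\sin\alpha_s$.

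**Lemma 6 (isoperimetry against a drift).** *Let $1\le d\le S^2$, and let $v:\mathbb R^d\to\mathbb R$ be measurable. Define*

$$p_t=\mathbb P\big\{v(\xi+(t+1)a\mathbf 1)\le v(\xi+ta\mathbf 1)\big\},$$

$$\mathcal N_{s,t}=\big\{i\in[d]:\ v(\xi^{i,s}+(t+1)a\mathbf 1)\le v(\xi+ta\mathbf 1)\big\}.$$

*Then*

$$32\sum_tp_t+\sum_{s\in\mathcal S}\sum_t\mathbb E\min\Big\{4\Lambda,\ \frac{s^2|\mathcal N_{s,t}|}{S^2}\Big\}\ \ge\ 2 .$$

The truncation at $4\Lambda$ yields the correct dependence on $k$. It prevents the sum from being carried by rare samples on which very many coordinates fail together.

*Proof of Theorem 5.* Composing a score with a rescaling gives another score, so it is enough to treat one value of $\gamma$.

*The family.* Let $q=S^2/(2n)$. There is one problem $P_{s,t}$ for each $s\in\mathcal S\cup\{0\}$ and $0\le t<T$. A data point consists of independent variables

$$B\sim\mathrm{Ber}(q),\qquad Y,Y'\sim N(0,1),\qquad B_1,\dots,B_{k-1}\sim\mathrm{Ber}(s^2a^2).$$

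Put $Y_j=Y\cos\alpha_s+Y'\sin\alpha_s$ if $B_j=1$, and $Y_j=Y$ otherwise. For $s=0$, only the second case occurs. The losses are

$$\ell(w_k;Z)=B\,(Y+ta),\qquad \ell(w_j;Z)=B\,\big(Y_j+(t+1)a\big)\quad(j<k).$$

Each $Y_j$ is standard Gaussian, so $\gamma_j=\gamma=qa$. Since $2-2\cos\alpha_s\le3/s^2$, we have $\mathbb E(Y_j-Y)^2\le3a^2$. Hence

$$\tau_j^2\le4qa^2=8n\gamma^2/S^2=\tau^2.$$

Each loss has second moment at most $2q=\tau^2/(2a^2)\le(91S^2\tau)^2$. This proves (a).

*Reduction to Lemma 6.* Call a validation point active if it has $B=1$, and let $d$ be the number of active points. By Markov's inequality and $\mathbb P\{d=0\}\le e^{-S^2/2}$,

$$\mathbb P\{1\le d\le S^2\}\ge\tfrac12-e^{-2}\ge\tfrac13.$$

Condition on an active set of such a size, and on the seed. Their joint law is the same in all problems of the family. Let $v(z)$ be the score of the vector that equals $z\in\mathbb R^d$ on the active set and zero elsewhere. Let $\xi,\xi'$ collect the values of $Y,Y'$ at the active points. Write $\phi_{s,t}$ for the conditional probability of $\{\hat\jmath\ne k\}$ under $P_{s,t}$.

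By the tie-breaking rule, $\hat\jmath\ne k$ exactly when some $j<k$ scores no higher than $k$. Thus $\phi_{0,t}=p_t$.

Now let $s\in\mathcal S$, and condition also on $\xi,\xi'$. Candidate $j$ scores no higher than $k$ if exactly one active point has $B_j=1$ and that point lies in $\mathcal N_{s,t}$. As $ds^2a^2\le1/2$, this event has probability at least $|\mathcal N_{s,t}|s^2a^2/2$. These events are independent over $j<k$. Using $k-1\ge k/2$ and $1-e^{-u}\ge\frac12\min\{1,u\}$, we obtain

$$\phi_{s,t}\ \ge\ \frac12\,\mathbb E\min\Big\{1,\ \frac{k}{2^{16}S^2}\cdot\frac{s^2|\mathcal N_{s,t}|}{S^2}\Big\}\ \ge\ \frac1{2\Gamma}\,\mathbb E\min\Big\{4\Lambda,\ \frac{s^2|\mathcal N_{s,t}|}{S^2}\Big\},$$

where $\Gamma=\max\{4\Lambda,\ 2^{16}S^2/k\}\ge32$.

Lemma 6 now gives $\sum_{s\in\mathcal S\cup\{0\}}\sum_t\phi_{s,t}\ge1/\Gamma$. The family has $32S(h+2)$ members. After removing the conditioning, the average failure probability is at least $1/(96S(h+2)\Gamma)$, which proves (b). $\square$

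*Proof of the lower bounds in Theorem 1.* Let $S$ be the largest power of two not exceeding

$$\min\big\{\sqrt{2n},\ c_1H/\log^2(1/\delta)\big\},$$

where $c_1\le1$ is a small absolute constant. Since $H\ge\delta^{-1/3}$, we have $S\ge2$ once $\delta_0$ is small enough.

Also $\log S\le\log(1/\delta)$, so $S\log^2S\le c_1/\delta$ and $S^3\log S\le c_1k/\delta$. For small $c_1$, the bound in Theorem 5(b) therefore exceeds $2\delta$. Taking $\gamma=\tau S/\sqrt{8n}$ places the family in A1$(\tau)$. Taking $\gamma=bS^2/(8n)$ places it in A2$(b)$. In each case $\mathrm{Reg}\ge\gamma$. $\square$

**Remark 7 (the hard problems are well behaved).** The lower bound survives several additional assumptions.

*Non-negative losses.* Clip $Y$ and each $Y_j$ to $[-K,K]$, and add $K$ to every loss. The gaps are unchanged and the variance bounds persist. For large $K$, clipping alters the sample with arbitrarily small probability. The common shift can be absorbed into the score.

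*Bounded loss variance.* Under A2$(b)$, Theorem 5(a) bounds the standard deviation of each loss by $33bS^3/\sqrt n$. For $n\ge CH^6$, the lower bound thus holds even when all loss variances are known to be at most $b^2$.

*Convexity.* Take $k=2$ and $b=1$, and call the two losses $X_1,X_2$. Put $w_1=\sqrt{2\gamma}$, $w_2=0$, and

$$\ell(w;Z)=X_2+\frac{w}{w_1}(X_1-X_2-\gamma)+\frac{w^2}2,\qquad w\in\mathbb R.$$

This loss reproduces $X_1$ and $X_2$ at the two candidates. It is $1$-smooth and $1$-strongly convex, and its gradient has variance at most $1/2$. $\blacksquare$

### 3.5 Comparison of error bounds

| Selection rule | Separable | Regret under A1$(\tau)$ | Regret under A2$(b)$ |
|---|---|---|---|
| Empirical mean | yes | $\tau\sqrt{k/(\delta n)}$ | $bk/(\delta n)$ |
| Robust validation [1] | yes | $\sigma\sqrt{\log(k/\delta)/n}$ | $\sigma\sqrt{\log(k/\delta)/n}$ |
| One-stage minimizer of [6], two moments | yes | – | remainder of order $\log(1/\delta)\,n^{-2/3}$ |
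| **Optimal score (Theorem 1)** | yes | $\widetilde\Theta(\tau H/\sqrt n)$ | $\widetilde\Theta(bH^2/n)$ |
| Pairwise comparisons | no | $\tau\sqrt{\log(k/\delta)/n}$ | $b\log(k/\delta)/n$ |

*Table 1. Regret bounds at confidence $1-\delta$, for large $n$. Constants are omitted, and $\widetilde\Theta$ also omits powers of $\log(k/\delta)$. The second and third rows require bounded loss variance.*

The first row is tight, so Algorithm 1 improves on the empirical mean itself and not merely on its analysis. To see this, let $\delta\le1/8$ and let the best loss be zero. Let the other losses independently equal $-nu$ with probability $4\delta/(nk)$, and $u>0$ otherwise. Then $\gamma_j\ge u/2$ and $\tau_j^2\le u^2(1+4n\delta/k)$. Some inferior candidate has a negative empirical mean with probability at least $1-e^{-2\delta}>\delta$. Choosing $u$ as large as A1 or A2 permits gives the two entries.

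Theorem 1 also shows how far the validation term in [1, Lemma 8] can be improved. The loss variance can be removed from it by changing only the scoring sub-routine. With the $k\asymp\log(1/\delta)$ candidates used there, the price is a factor $\delta^{-1/3}$, up to logarithms, and no scoring sub-routine pays less. This statement concerns the validation of arbitrary candidates. It is not a lower bound for the particular candidates produced by SGD.

## 4 Future directions

Theorem 1 fixes the polynomial dependence on $n$, $k$ and $\delta$, but leaves the powers of the logarithms open. The power of $\log k$ matters for infinite classes, where it would become a power of the metric entropy. The constants in Theorem 2 are large, and we make no claim about practical performance.

Algorithm 1 uses shared randomness and is not monotone in the losses. We do not know whether a deterministic or a monotone score can attain the same rate. The optimal exponents under moments of order other than two are also open.

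## A Technical supplement

### A.1 Helper facts

**(F1)** A standard complex Gaussian $\zeta$ satisfies $\mathbb P\{|\zeta|^2>L\}=e^{-L}$ and $\mathbb P\{\operatorname{Re}\zeta\ge1\}>1/13$. For independent copies $\zeta_m$ and fixed $c_m\in\mathbb C$, the sum $\sum_mc_m\zeta_m$ has the law of $(\sum_m|c_m|^2)^{1/2}\zeta$.

**(F2)** For independent $W_m\in[0,1]$,

$$\mathbb P\Big\{\sum_mW_m>2\sum_m\mathbb EW_m+L\Big\}\le e^{-L}.$$

This follows from Markov's inequality and $\mathbb Ee^{W_m}\le1+(e-1)\mathbb EW_m\le e^{2\mathbb EW_m}$.

**(F3)** The total variation distance between $N(0,I_d)$ and $N(u,I_d)$ is at most $\|u\|_2/2$.

**(F4)** Let $(\mathcal F_i)_{i=0}^d$ be a filtration, and let $I\subseteq[d]$ be a random set with $\{i\in I\}\in\mathcal F_i$. Let $m$ be a positive integer, and suppose that

$$\mathbb E\big[\,|I\cap(i,d]|\ \big|\ \mathcal F_i\big]\le m/2\qquad(0\le i\le d).$$

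Then $\mathbb P\{|I|\ge um\}\le2^{-u}$ for every integer $u\ge1$.

For $u=1$ this is Markov's inequality. The event that the $(um)$th element of $I$ equals $i$ belongs to $\mathcal F_i$. On this event, at least $m$ further elements follow with conditional probability at most $1/2$. Summing over $i$ gives the induction step.

### A.2 Additional proofs for Section 3.3

*Proof of Lemma 3.* Given the data, the variables $G_{t,l}(x)$ are independent standard complex Gaussians, by (F1). At a fixed level, (a) therefore fails with probability at most

$$13Le^{-L}+(12/13)^{13L}\le14Le^{-L}.$$

For (b), fix $t$ and a separated $j$. Let $D_m$ be the difference between the $m$th block means of $x^{(j)}$ and $x$. These variables are independent, with mean $\gamma_j$ and variance at most $2N\tau_j^2/n\le2N\gamma_j^2/S^2$. Put

$$W_m=\min\Big\{1,\ \frac{(D_m-\gamma_j)^2}{4M_t^2}\Big\},\qquad\text{so that}\qquad \mathbb EW_m\le\frac{N\epsilon^2}{2S^2}.$$

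By (F2), $\sum_mW_m\le N^2\epsilon^2/S^2+L$ except with probability $e^{-L}$. Moreover,

$$G_{t,l}(x^{(j)})-e^{\mathrm i\epsilon}G_{t,l}(x)=\frac1{\sqrt N}\sum_m\zeta_{t,l,m}\,e^{\mathrm i\bar x_m/M_t}\big(e^{\mathrm iD_m/M_t}-e^{\mathrm i\epsilon}\big),$$

and $|e^{\mathrm iD_m/M_t}-e^{\mathrm i\epsilon}|^2\le4W_m$. Apply (F1) conditionally on the data. Outside a further event of probability at most $13Le^{-L}$, the modulus of this difference is, for every $l$, at most

$$\Big(\frac{4L}N\sum_mW_m\Big)^{1/2}\le\frac{2\epsilon\sqrt{LN}}S+\frac{2L}{\sqrt N}\le\frac\epsilon{16}+\eta .$$

This gives (b) for $t<J$. For $t=J$, use in addition $\epsilon\ge r/M_J=16\eta$.

A union bound over the $J$ levels, the best candidate, and at most $k-1$ separated candidates completes the proof. $\square$

### A.3 Additional proofs for Section 3.4

*Proof of Lemma 6.* Let $v_0$ be a median of $v(\xi)$. Gaussian measure has no atoms, so there is a set $A$ of measure $1/2$ with $\{v>v_0\}\subseteq A\subseteq\{v\ge v_0\}$. If $z\in A$ and $z'\notin A$, then $v(z')\le v(z)$.

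Let $f$ be the indicator of $A$, and average it along the drift:

$$g(z)=\frac1T\sum_tf(z+ta\mathbf 1).$$

We bound $\operatorname{Cov}(f,g)=\operatorname{Cov}(f(\xi),g(\xi))$ from both sides.

*Step 1: the covariance is large.* If $\xi\in A$ and $\xi+ta\mathbf 1\notin A$, then some intermediate step leaves $A$. Hence $\mathbb E[fg]\ge\frac12-\sum_tp_t$. Since $Ta\sqrt d\le1/4$, fact (F3) gives $\mathbb Eg\le5/8$. Therefore

$$\operatorname{Cov}(f,g)\ge\frac3{16}-\sum_tp_t.\tag5$$

*Step 2: decomposition over coordinates.* Write $\omega=(\xi,\xi')$, and let $\mathcal F_i$ be generated by the first $i$ pairs $(\xi_1,\xi_1'),\dots,(\xi_i,\xi_i')$. Put

$$\Delta_i=\mathbb E[f\mid\mathcal F_i]-\mathbb E[f\mid\mathcal F_{i-1}].$$

Let $\Delta_i'$ and $g_i'$ be obtained from $\Delta_i$ and $g(\xi)$ by substituting $\xi_i'$ for $\xi_i$. Set $\beta_i=|\Delta_i-\Delta_i'|$. Then $\beta_i\in[0,1]$ is $\mathcal F_i$-measurable, and $\mathbb E[\beta_i^2\mid\mathcal F_{i-1}]=2\,\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]$. Consequently

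$$\mathbb E\Big[\sum_{i>i_0}\beta_i^2\ \Big|\ \mathcal F_{i_0}\Big]=2\operatorname{Var}(f\mid\mathcal F_{i_0})\le\frac12\qquad(0\le i_0\le d).\tag6$$

We have $\mathbb E[\Delta_i'\mid\xi]=0$, and exchanging $\xi_i$ with $\xi_i'$ preserves the law of $\omega$. Thus

$$\operatorname{Cov}(f,g)=\sum_i\mathbb E[\Delta_ig]=\frac12\sum_i\mathbb E\big[(\Delta_i-\Delta_i')(g-g_i')\big]\le\sum_i\mathbb E\big[\beta_i\,(g-g_i')_+\big].\tag7$$

*Step 3: resampling a coordinate in $s$ steps.* Let $O_i^\alpha$ act on $\omega$ by replacing its $i$th pair with

$$(\xi_i\cos\alpha+\xi_i'\sin\alpha,\ -\xi_i\sin\alpha+\xi_i'\cos\alpha).$$

These rotations preserve the law of $\omega$, and $O_i^\alpha O_i^{\alpha'}=O_i^{\alpha+\alpha'}$. Define

$$e_{s,i}(\omega)=\frac1T\,\big|\{0\le t<T:\ i\in\mathcal N_{s,t}(\omega)\}\big|\in[0,1].$$

By the choice of $A$, we have $g(\xi)-g(\xi^{i,s}+a\mathbf 1)\le e_{s,i}(\omega)$. The definition of $g$ also gives $g(z+a\mathbf 1)-g(z)\le1/T$ for every $z$. Hence

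$$g(\xi)-g(\xi^{i,s})\le\frac1T+e_{s,i}(\omega).$$

Apply this at the points $O_i^{u\alpha_s}\omega$ for $u=0,\dots,s-1$, and add. Since $s\alpha_s=\pi/2$, the left sides telescope to $g-g_i'$. So for every $s\in\mathcal S$,

$$(g-g_i')_+\le\frac sT+\sum_{u=0}^{s-1}e_{s,i}\big(O_i^{u\alpha_s}\omega\big).\tag8$$

*Step 4: choosing the scale.* Let $s_i(\omega)$ be the smallest $s\in\mathcal S$ with $\beta_i\le s/S$. If $s_i\ge2$, then $\beta_i>s_i/(2S)$. In all cases $s_i\le1+2S\beta_i$. By (6) and the Cauchy–Schwarz inequality,

$$\frac1T\sum_i\mathbb E[\beta_is_i]\le\frac{\sqrt{d/2}+S}T\le\frac1{16}.$$

Insert (8), with $s=s_i$, into (7), and bound $\beta_i$ by $s_i/S$ in the terms containing $e_{s,i}$. In the term indexed by $(i,s,u)$, change variables by the rotation $O_i^{u\alpha_s}$. This gives

$$\operatorname{Cov}(f,g)\le\frac1{16}+\sum_{s\in\mathcal S}\frac sS\sum_{u=0}^{s-1}\mathbb E\sum_{i\in I_{s,u}}e_{s,i}(\omega),\tag9$$

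where

$$I_{s,u}=\big\{i\in[d]:\ s_i(O_i^{-u\alpha_s}\omega)=s\big\}.$$

*Step 5: few coordinates use each scale.* Let $m_s=4S^2/s^2$, which is an integer. We claim that

$$\mathbb P\{|I_{s,u}|\ge\Lambda m_s\}\le2^{-\Lambda}.\tag{10}$$

For $s=1$ this is trivial, since $d\le S^2$. Let $s\ge2$. The event $\{i\in I_{s,u}\}$ belongs to $\mathcal F_i$. The rotation affects only the $i$th pair, and preserves its conditional law given $\mathcal F_{i-1}$. Therefore

$$\mathbb P\{i\in I_{s,u}\mid\mathcal F_{i-1}\}=\mathbb P\{s_i=s\mid\mathcal F_{i-1}\}\le m_s\,\mathbb E[\beta_i^2\mid\mathcal F_{i-1}].$$

By (6), the hypothesis of (F4) holds with $m=m_s$. This proves (10).

*Step 6: conclusion.* We have $\sum_{i\in I_{s,u}}e_{s,i}=T^{-1}\sum_t|I_{s,u}\cap\mathcal N_{s,t}|$. By (10) and $d\le S^2$,

$$\mathbb E\sum_{i\in I_{s,u}}e_{s,i}\le\frac1T\sum_t\mathbb E\min\{\Lambda m_s,|\mathcal N_{s,t}|\}+S^22^{-\Lambda}.$$

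Substitute this into (9). Since $\sum_{s\in\mathcal S}s^2\le2S^2$, the last term contributes at most $2S^32^{-\Lambda}=1/16$. With $T=32S$, we obtain

$$\operatorname{Cov}(f,g)\le\frac18+\frac1{32}\sum_{s\in\mathcal S}\sum_t\mathbb E\min\Big\{4\Lambda,\ \frac{s^2|\mathcal N_{s,t}|}{S^2}\Big\}.$$

Comparing with (5) and multiplying by $32$ proves the lemma. $\square$
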